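# Optimal Designs for Robust and Private Kernel Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient kernel tests read the kernel matrix on a design fixed in advance, while robust and private tests read all of it. We ask which designs withstand an adversary who knows them. For MMD and HSIC testing with $N$ samples, $D$ entries and $r\ge\sqrt N$ corruptions, the minimax separation rate is $\max\{r/N,\sqrt{r/D}\}$ up to logarithmic factors. Differential privacy with parameter $\xi$ has the same effect as $r=1/\xi$. The rate is attained on an explicit design, a hypercube of blocks. Incomplete U-statistics are polynomially worse on every design, and expanders are their best choice. The optimal test saves kernel evaluations, but is not claimed to run in polynomial time.

Schrab (2025) collects the separation rates of kernel tests under three constraints, imposed one at a time. The efficient tests there use a *design*, a set of index pairs chosen before the data are seen. The robust and private tests use every pair. A design chosen in advance may be known to whoever corrupts the data. Which designs then remain useful, and how large must they be?

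We answer this for two-sample and independence testing whenever $r\ge\sqrt N$, which is the regime in which corruption affects the rate of the complete test. At $r=\sqrt N$, incomplete U-statistics need about $N^2$ entries to match the complete test. The true requirement is about $N^{3/2}$.

| Test on a design of size $D\ge N$ | Separation rate | Size needed for the rate $r/N$ |
|---|---|---|
| U-statistic, blocks or sub-diagonals of width at most $r/2$ | at best $\sqrt{r/N}$ | not reached for $r\ll N$ |
| U-statistic, best design | $\max\{r/N,\ (r^2/(ND))^{1/4}\}$ | $N^3/r^2$ |
| Any test, best design | $\max\{r/N,\ \sqrt{r/D}\}$ | $N^2/r$ |

**Table 1:** Rates under $r\ge\sqrt N$ corruptions, up to logarithmic factors.

Section 1 sets up the problem, and Section 2 reviews the three constraints. Section 3 treats incomplete U-statistics. Section 4 constructs the optimal test and gives the minimax rate. Section 5 lists open problems, and Appendix A contains the proofs. The symbols $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

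## 1 Hypothesis testing on a design

**Common form.** Let $Z_1,\dots,Z_N$ be i.i.d. in the unit ball of a separable real Hilbert space. Write
$$\mu=\mathbb E Z_1,\qquad \Sigma=\mathbb E[Z_1\otimes Z_1],\qquad h_{ij}=\langle Z_i,Z_j\rangle .$$
Under the null, $Z_1$ and $-Z_1$ have the same law. Under the alternative, the discrepancy $\mathrm{Kdisc}=2\|\mu\|$ is at least $\rho$. All kernels below are measurable, are bounded by one, and have separable feature spaces.

**Two-sample testing.** Given $N$ observations $X_i\sim P$ and $N$ observations $Y_i\sim Q$, take $Z_i=\frac12\big(k(X_i,\cdot)-k(Y_i,\cdot)\big)$. Then $\mathrm{Kdisc}$ is the MMD. If $P=Q$, swapping $X_i$ and $Y_i$ shows that $Z_i$ is symmetric.

**Independence testing.** Group $2N$ observations into couples $(X_i,Y_i),(X_i',Y_i')$ and take
$$Z_i=\tfrac14\big(k(X_i,\cdot)-k(X_i',\cdot)\big)\otimes\big(\ell(Y_i,\cdot)-\ell(Y_i',\cdot)\big).$$
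Then $\mathrm{Kdisc}$ is the HSIC, taken as the Hilbert–Schmidt norm of the cross-covariance. Under independence, swapping $Y_i$ and $Y_i'$ gives the symmetry.

**Designs.** A design $\mathcal D$ is a fixed set of unordered index pairs, with diagonal pairs allowed. A test on $\mathcal D$ is a possibly randomised function of $(h_{ij})_{\{i,j\}\in\mathcal D}$. Each entry costs at most eight kernel evaluations. We fix error levels $\alpha,\beta\in(0,1/3]$ and put $L=\log\big(N/(\alpha\beta)\big)$.

## 2 Testing constraints: efficiency, privacy & robustness

**Computational efficiency.** We require $|\mathcal D|\le D$. Standard designs are disjoint blocks (Zaremba et al., 2013) and sub-diagonals (Schrab et al., 2022). Other subquadratic tests use thinning (Domingo-Enrich et al., 2023), random features (Choi and Kim, 2024), Nyström approximation (Chatalic et al., 2025) or low-dimensional summation (Choi et al., 2026). Their guarantees concern clean data and use properties of the kernel or of the distribution.

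**Differential privacy.** We require $(\varepsilon,\delta)$-differential privacy with respect to a change of one $Z_i$, and write $\xi=\varepsilon+\log(1/(1-\delta))$. The value $\xi=\infty$ means that privacy is not required. With all entries available and fixed error levels, the minimax rate is $\max\{N^{-1/2},1/(N\xi)\}$ (Kim and Schrab, 2023).

**Robustness to data corruption.** After seeing the sample and the design, an adversary replaces the observations behind at most $r$ of the $Z_i$. Both error bounds must still hold. With all entries available, the minimax rate is $\max\{N^{-1/2},r/N\}$ (Schrab and Kim, 2025, Theorems 1 and 2).

The best earlier guarantee that we know for a fixed sparse design follows from Bhattacharjee et al. (2024, Theorem 1). Their expander sparsifier approximates the complete squared statistic within $O(\sqrt{N/D})$ on every dataset. This gives the rate $\max\{r/N,(N/D)^{1/4}\}$, which reaches $r/N$ at $D\asymp N^5/r^4$.

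**Public and secret designs.** Secret randomness is a known defence for non-parametric tests (Cheng et al., 2020), and it changes our problem. The mean of a secret random subsample of size about $\sqrt D$ is within $O_P(D^{-1/4})$ of the mean of the corrupted sample. It therefore yields the rate $\max\{r/N,D^{-1/4}\}$. By Theorem 3, no public design matches this when $D\ll\min\{r^2,N^2/r\}$. All designs below are public.

## 3 Testing with incomplete U-statistics

In this section $\mathcal D$ is a simple graph with $D$ edges, $1\le r\le N$, privacy is not required, and
$$U=\frac1D\sum_{\{i,j\}\in\mathcal D}h_{ij}.$$

**Arbitrary designs.** For a set $S$ of indices, let $e(S)$ count the edges inside $S$, and let $d_i^S$ count the neighbours of $i$ outside $S$. Define
$$b=\frac1D\max_{|S|\le r}\Big\{e(S)+\sum_{i\in S}\sqrt{d_i^S}\Big\}.$$

**Proposition 1** (Appendix A.2). *Consider two-sample testing with the linear kernel on the unit ball of $\ell^2$. Suppose that a test rejects when $U$ exceeds a threshold, which may depend on the data but stays in a fixed interval of length less than $b/4$. If the test has level $\alpha$ under $r$ corruptions, it has power zero against an alternative with $\mathrm{MMD}=\sqrt b$. Moreover:*

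1. *$b\ge r/\sqrt{8ND}$ for every design with $D\ge N$;*
2. *$b\ge r/(2N)$ for a partition into equal blocks of size at most $r$, and for the first $\Delta\le r/2$ sub-diagonals.*

Deterministic thresholds are covered. By Chebyshev's inequality, the exact wild bootstrap quantile lies within $(\alpha D)^{-1/2}$ of zero. So that quantile plus a fixed shift is also covered when $D\ge N$ and $r\gg\sqrt{N/\alpha}$.

The attack aligns a corrupted point with the sum of its neighbours. Similar attacks appear in robust Gaussian mean testing (Canonne et al., 2023).

**Expander designs.** The first bound is attained, in time $O(D)$, by Ramanujan graphs.

**Proposition 2** (Appendix A.2). *Let $r\ge\sqrt N$, and let $\mathcal D$ be $\Delta$-regular with all non-trivial eigenvalues in $[-3\sqrt\Delta,3\sqrt\Delta]$. Under $r$ corruptions, comparing $U$ to a deterministic threshold gives level $\alpha$, and gives power at least $1-\beta$ whenever*
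$$\mathrm{Kdisc}\ \gtrsim\ \max\bigg\{\frac rN,\ \Big(\frac{r^2\log N}{ND}\Big)^{1/4}\bigg\}.$$
*The constant depends only on $\alpha$ and $\beta$.*

## 4 Optimal testing

The optimal test treats two kinds of directions separately. Directions in which $\Sigma$ is large are nearly spanned by any typical block of points. Along them, block sums can be carried to a common block and added, and the norm of the total is insensitive to individual points. Directions in which $\Sigma$ is small carry little noise, and can be tested within blocks by ridge regression.

### 4.1 Design, statistics and level

**Hypercube design.** Let $B=2^q$ be the smallest power of two with $B\ge 2r+2L/\xi$. Set
$$m=\Big\lfloor\min\Big\{\frac N{2B},\ \sqrt{\frac{D}{B(q+3)}}\Big\}\Big\rfloor,\qquad n=mB,$$
and assume for now that $m\ge2$. To each vertex $x\in\{0,1\}^q$ assign two sets $V_x$ and $A_x$ of $m$ indices, with all these sets disjoint. The design consists of

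- all pairs within $V_x\cup A_x$, for every $x$;
- all pairs in $V_x\times V_y$, for every edge $\{x,y\}$ of the hypercube.

Its size is at most $Bm^2(q+3)\le D$. Both statistics below depend on a set $S$ of deleted indices, and use no entry that involves $S$.

**Transported statistic.** Let $\Pi_x$ be the orthogonal projection onto the span of $\{Z_i:i\in V_x\setminus S\}$. Join $y$ to $x$ by the bit-fixing path (Valiant and Brebner, 1981)
$$p_j=(x_1,\dots,x_j,y_{j+1},\dots,y_q),\qquad j=0,\dots,q.$$
Define
$$\Gamma_{xy}=\Pi_{p_q}\cdots\Pi_{p_0},\qquad T_S=\frac1B\sum_x\Big\|\frac1n\sum_y\Gamma_{xy}\sum_{i\in A_y\setminus S}Z_i\Big\|.$$
Consecutive vertices of the path are equal or adjacent. Hence each projection, and the final norm, can be computed from entries in the design.

**Ridge statistic.** Let $d$ be the smallest odd integer with $2^d\ge m$. Draw i.i.d. multipliers $s_i\in[-1,1]$ such that
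$$\mathbb E s=1/d,\qquad \mathbb E s^{j}=0\quad\text{for odd } j \text{ with } 3\le j\le d. \tag{1}$$
An explicit law is given in Appendix A.1, and the adversary may know the multipliers. Put $W_i=s_iZ_i/2$ and $\tau=4\log(6m)$. For $J\subseteq A_x$, let $H_J$ be the Gram matrix of $(W_i)_{i\in J}$, and define
$$G(J)=\operatorname{tr}(I+H_J)^{-1}-\min_w\Big\{\|w\|^2+\sum_{i\in J}\min\big\{(1-\langle w,W_i\rangle)^2,\tau\big\}\Big\},$$
$$F_S=\frac1B\sum_xG(A_x\setminus S).$$
The minimum can be taken over the span of the $W_i$, so it depends only on $H_J$.

Without truncation, $G$ is a relative of the regularised statistics of Harchaoui et al. (2007) and Hagrass et al. (2024). Truncation bounds the influence of each point, and it can only increase $G$. Ridge regression reweights points by their leverage, which could cancel the mean. The multipliers undo this reweighting.

**The test.** With the universal constants of Lemmas 4 and 5, let
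$$\phi_S=\mathbf 1\big\{T_S>C_1L^2/m\ \text{ or }\ F_S>C_2L^{3/2}\big\},$$
$$\Psi=\min\big\{|S|:\ \phi_{S'}=0\text{ for all }S'\supseteq S\text{ with }|S'|\le B\big\}.$$
The test rejects when $\Psi+\zeta/\xi>B/2$, where $\zeta$ is an independent standard Laplace variable.

This last step uses the resilience principle of Steinhardt et al. (2018) and the usual passage from robustness to privacy (Dwork and Lei, 2009; Asi et al., 2023; Hopkins et al., 2023). Both $G$ and $\Psi$ are computed by exhaustive search, which needs no further kernel evaluations.

**Level.** The test is $(\varepsilon,\delta)$-differentially private. In the regime of Theorem 3, it has non-asymptotic level $\alpha$ under $r$ corruptions (Appendix A.5).

### 4.2 Uniform power against alternatives separated in kernel metric

**Minimax rate.** Let $\rho^\star$ be the infimum of the separations $\rho$ for which some $(\varepsilon,\delta)$-differentially private test, on some design of size at most $D$, has errors at most $\alpha$ and $\beta$ under $r$ corruptions for all kernels bounded by one.

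**Theorem 3** (Appendices A.3–A.6). *Let $R=\max\{r,1/\xi\}$, and assume that $\sqrt N\le R\le\min\{N,D\}$. For both two-sample and independence testing,*
$$\max\bigg\{\frac RN,\sqrt{\frac RD}\bigg\}\ \lesssim\ \rho^\star\ \lesssim\ L^5\max\bigg\{\frac RN,\sqrt{\frac RD}\bigg\}.$$
*The upper bound is attained by the test of Section 4.1.*

**Efficient and robust testing.** Up to logarithmic factors, $N/r$ entries per sample are necessary and sufficient to match the complete robust test. Incomplete U-statistics need the square of this number. In particular, a fixed design with $\widetilde O(N^{3/2})$ entries attains the rate $\widetilde O(N^{-1/2})$ for every bounded kernel while tolerating $\sqrt N$ corruptions.

**Efficient and private testing.** In the high privacy regime $\xi\le N^{-1/2}$, the rate is $\max\{1/(N\xi),(D\xi)^{-1/2}\}$ up to logarithmic factors. The complete private test is matched at $D\approx N^2\xi$. Imposing privacy and robustness together costs no more than imposing the stronger of the two.

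**Scope of the lower bound.** The bound already holds for the kernel $\mathbf 1\{x=y\}$ on $\mathbb N$. On the vertices of a simplex, the Gaussian kernel is an affine function of this kernel, so the bound also holds for the Gaussian kernel in unrestricted dimension. When $R=r$, it extends to adaptively chosen entries, provided that the adversary knows the coins used to choose them. So adaptivity gains at most logarithmic factors over the hypercube design.

## 5 Open problems for future work

1. A polynomial-time test on a fixed design that attains Theorem 3, or evidence that Proposition 2 is a computational barrier.
2. The exact logarithmic factors, which we have not tried to optimise.
3. Goodness-of-fit testing with a bounded Stein kernel. The proofs of Proposition 2 and Lemma 4 use only $\mu=0$ under the null, but Lemma 5 uses symmetry.
4. The corresponding rates for $L^2$ separation over Sobolev balls.

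## A Proofs

- Appendix A.1: tools.
- Appendix A.2: incomplete U-statistics.
- Appendices A.3 and A.4: the two statistics on clean data.
- Appendices A.5 and A.6: the upper and lower bounds of Theorem 3.

### A.1 Tools

**Bounded differences.** Suppose that changing the $i$th of some independent arguments changes $f$ by at most $c_i$. Then $|f-\mathbb Ef|\le(z\sum_ic_i^2/2)^{1/2}$ with probability at least $1-2e^{-z}$. In particular, with that probability,
$$\Big\|\sum_ia_i(Z_i-\mu)\Big\|\le\|a\|_2\,(1+\sqrt{2z}). \tag{2}$$

**Talagrand's inequality** (Massart, 2000, Theorem 4). Let $Y_i$ be independent centred vectors with $\|Y_i\|\le c$, and let $\sigma^2=\sup_{\|v\|\le1}\sum_i\mathbb E\langle v,Y_i\rangle^2$. With probability at least $1-e^{-z}$,
$$\Big\|\sum_iY_i\Big\|\lesssim\mathbb E\Big\|\sum_iY_i\Big\|+\sigma\sqrt z+cz. \tag{3}$$

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centred self-adjoint matrices with $\lambda_{\max}(X_i)\le c$. Suppose that $\sum_i\mathbb EX_i^2$ has norm at most $v$ and trace at most $\nu v$. For $u\ge\sqrt v+c/3$,
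$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>u\Big)\le4(\nu+1)\exp\Big(-\frac{u^2/2}{v+cu/3}\Big). \tag{4}$$
This form follows by raising the top eigenvalue of the variance bound to $v$. It extends to operators by compressing to increasing finite-dimensional subspaces.

**The multipliers.** Let $\theta_j=(2j-1)\pi/(2d)$ and $\pi_j=\big(2d\sin(\theta_j/2)\big)^{-2}$ for $j=1,\dots,2d$. The interpolation formula of Riesz (1914) states that $\sum_j\pi_j=1$ and that
$$f'(0)=d\sum_j(-1)^{j+1}\pi_jf(\theta_j)$$
for every trigonometric polynomial $f$ of degree at most $d$. Let $s=(-1)^{j+1}\sin\theta_j$ with probability $\pi_j$. Applying the formula to the odd powers of $\sin\theta$ gives (1).

### A.2 Proofs for incomplete U-statistics

**Proof of Proposition 1.** Let $(e_j)_{j\ge0}$ be orthonormal, and let $P=Q$ be uniform on $\{e_1,\dots,e_K\}$. With probability tending to one as $K\to\infty$, the $Z_i$ are orthogonal with norm $2^{-1/2}$.

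Take $S$ attaining $b$. For $i\in S$, let $v_i$ be the normalised sum of the $Z_j$ over the neighbours $j\notin S$ of $i$, or zero if there are none. Replace $(X_i,Y_i)$ by $(z_i,-z_i)$, where $z_i=(e_0+v_i)/\sqrt2$. The edges from $i$ to the complement of $S$ contribute $\frac12\sqrt{d_i^S}$ in total. Each edge inside $S$ contributes at least $\frac12$. Thus $U\ge b/2$.

Level control forces the upper end of the threshold interval to be at least $b/2$. The threshold therefore always exceeds $b/4$. But $b\le1$, and the point masses at $\pm\frac12\sqrt b\,e_0$ have $\mathrm{MMD}=\sqrt b$ and $U=b/4$.

For claim 1, let $S$ contain the $r$ vertices of largest degree. If one of them has degree below $D/(2N)$, then fewer than $D/2$ edges touch the complement of $S$, so $b\ge1/2$. Otherwise, if $i\in S$ has degree $d_i$, then
$$\tfrac12(d_i-d_i^S)+\sqrt{d_i^S}\ \ge\ \tfrac12\sqrt{d_i}\ \ge\ \sqrt{D/(8N)},$$
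and we sum over $S$. For claim 2, take as many whole blocks as possible, or an interval of $r$ indices. In both cases $e(S)\ge Dr/(2N)$. ∎

**Proof of Proposition 2.** Constants here may depend on $\alpha,\beta$. Let $E$ be the adjacency matrix minus $(\Delta/N)\mathbf 1\mathbf 1^\top$. Then $E\mathbf 1=0$, $\|E\|\le3\sqrt\Delta$ and $\sum_jE_{ij}^2\le\Delta$.

Write the observed points as $\mu+Y_i+v_i$, where $Y_i=Z_i-\mu$, $\|v_i\|\le2$, and at most $r$ of the $v_i$ are non-zero. If $\widehat\mu$ is their mean, then
$$N\Delta\,(U-\|\widehat\mu\|^2)=\sum_{i,j}E_{ij}\big(\langle Y_i,Y_j\rangle+2\langle v_i,Y_j\rangle+\langle v_i,v_j\rangle\big).$$

The third sum is at most $12r\sqrt\Delta$ in absolute value. The second is at most $4r\max_i\|\sum_jE_{ij}Y_j\|$, which is $O(r\sqrt{\Delta\log N})$ by (2). In the first, the diagonal contributes at most $4\Delta$, and the rest is centred with variance $O(N\Delta)$.

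Since $r\ge\sqrt N$, with probability at least $1-\min\{\alpha,\beta\}$ and for all corruptions,
$$\big|U-\|\widehat\mu\|^2\big|\lesssim r\sqrt{\frac{\log N}{ND}},\qquad \|\widehat\mu-\mu\|\lesssim\frac rN.$$
Take as threshold a large multiple of $r^2/N^2+r\sqrt{\log N/(ND)}$. ∎

### A.3 Proof of stability of the transported statistic

In this subsection and the next, the data are clean, $2\le m\le B$ and $2n\le N$. Consequently $\sqrt n\le B$ and $q,d,\tau\lesssim L$. Put
$$\kappa=30L,\qquad \theta=\frac{(q+1)^2(\kappa+2)}{m}\lesssim \frac{L^3}{m}.$$
Let $\mu_+$ be the projection of $\mu$ onto the eigenspaces of $\Sigma$ with eigenvalues above $25\theta$.

**Lemma 4.** *With probability at least $1-e^{-L}/2$, the following hold for all $|S|\le B$. If $\mu=0$, then $T_S\le C_1L^2/m$. If $\|\mu_+\|^2\ge\|\mu\|^2/2$, then $T_S\ge\|\mu\|/2-C_1L^2/m$.*

**One projection.** We begin with the standard Nyström estimate (compare Rudi et al., 2015). Let $\Lambda=(m\Sigma+\kappa I)^{-1/2}$ and $X_i=\Lambda(\Sigma-Z_i\otimes Z_i)\Lambda$. Then $\|X_i\|\le1/\kappa$ and
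$$\sum_{i\in V_x}\mathbb EX_i^2\preceq\kappa^{-1}\Lambda(m\Sigma)\Lambda.$$
The right side has norm at most $1/\kappa$ and trace at most $m/\kappa^2$. Apply (4) with $u=1/2$ and take a union bound. Except with probability $8mBe^{-3\kappa/28}\le e^{-L}/6$,
$$m\Sigma\preceq2\sum_{i\in V_x}Z_i\otimes Z_i+\kappa I\qquad\text{for all }x. \tag{5}$$

Condition on the points in the sets $V_x$, and assume (5). Evaluating (5) on vectors in the range of $I-\Pi_x$ gives, for every $S$,
$$\|(I-\Pi_x)\Sigma^{1/2}\|^2\le\epsilon_x^2:=\frac{\kappa+2|S\cap V_x|}{m}.$$

**Along a path.** We have the telescoping identity
$$I-\Gamma_{xy}=\sum_{j=0}^q\Pi_{p_q}\cdots\Pi_{p_{j+1}}(I-\Pi_{p_j}),$$
and the same identity along the reversed path for $\Gamma_{xy}^*$. With $\epsilon_{xy}=\sum_j\epsilon_{p_j}$, it follows that
$$\|(I-\Gamma_{xy})\Sigma^{1/2}\|\le\epsilon_{xy},\qquad\|(I-\Gamma_{xy}^*)\Sigma^{1/2}\|\le\epsilon_{xy}. \tag{6}$$
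If $(x,y)$ is uniformly distributed, so is each $p_j$. The Cauchy–Schwarz inequality and $|S|\le B$ therefore give
$$\frac1{B^2}\sum_{x,y}\epsilon_{xy}^2\le\theta. \tag{7}$$

**Statistic concentration.** Let $\bar\Gamma_x=B^{-1}\sum_y\Gamma_{xy}$, and let
$$\eta_x=\sum_y\sum_{i\in A_y}(I-\Gamma_{xy})(Z_i-\mu).$$
Then
$$\sum_y\Gamma_{xy}\sum_{i\in A_y}Z_i=n\bar\Gamma_x\mu+\sum_y\sum_{i\in A_y}(Z_i-\mu)-\eta_x. \tag{8}$$
By (2), the middle term has norm $O(\sqrt{nL})$ except with probability $e^{-L}/6$.

For fixed $S$ and $x$, the summands of $\eta_x$ are independent and centred, with norm at most $4$. Also $\mathbb E\|\eta_x\|\le2\sqrt n$. By (6), the variance parameter in (3) is at most $\sigma_x^2:=m\sum_y\epsilon_{xy}^2$.

There are at most $B(N+1)^B$ pairs $(S,x)$. Apply (3) with $z$ a large multiple of $BL$. Except with probability $e^{-L}/6$, all pairs satisfy
$$\|\eta_x\|\lesssim\sqrt n+\sigma_x\sqrt{BL}+BL.$$
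By (7), the average of $\sigma_x$ over $x$ is at most $\sqrt{n\theta}\lesssim\sqrt{BL^3}$. Hence the average of $\|\eta_x\|$ is $O(BL^2)$.

Omitting the terms with $i\in S$ changes (8) by at most $B$ in norm. Dividing by $n=mB$, we obtain
$$\Big|T_S-\frac1B\sum_x\|\bar\Gamma_x\mu\|\Big|\le\frac{C_1L^2}{m}\qquad\text{for all }|S|\le B. \tag{9}$$
This proves the first claim.

**Signal.** For the second claim, we may assume $\mu\ne0$. Write $\mu_+=\Sigma^{1/2}w$ with $\|w\|\le\|\mu_+\|/(5\sqrt\theta)$. By (6),
$$\langle\mu_+,\Gamma_{xy}\mu\rangle=\|\mu_+\|^2-\langle(I-\Gamma_{xy}^*)\mu_+,\mu\rangle\ge\|\mu_+\|\Big(\|\mu_+\|-\frac{\epsilon_{xy}}{5\sqrt\theta}\|\mu\|\Big).$$
Averaging over $(x,y)$ and using (7) gives
$$\frac1B\sum_x\|\bar\Gamma_x\mu\|\ge\Big(\frac1{\sqrt2}-\frac15\Big)\|\mu\|\ge\frac{\|\mu\|}2.$$
The claim follows from (9). ∎

### A.4 Proof of stability of the ridge statistic

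**Lemma 5.** *With probability at least $1-e^{-L}/2$, the following hold for all $|S|\le B$. Under the null, $F_S\le C_2L^{3/2}$. Under any distribution,*
$$F_S\ge\frac{m^2}{16d^2}\langle\mu,(I+m\Sigma)^{-1}\mu\rangle-C_2L^{3/2}.$$

**Sensitivity and concentration.** Add one index to $J$. By eigenvalue interlacing, $\operatorname{tr}(I+H_J)^{-1}$ increases by an amount in $[0,1]$. The truncated minimum increases by an amount in $[0,\tau]$.

So deleting a point changes $G$ by at most $\tau$, and replacing one changes it by at most $2\tau$. It follows that $|F_S-F_\varnothing|\le\tau$ for $|S|\le B$. Apply bounded differences to the $n$ pairs $(Z_i,s_i)$. With the stated probability,
$$|F_S-\mathbb EG(A)|\lesssim\tau+\frac{\tau\sqrt{nL}}B\lesssim L^{3/2}\qquad\text{for all }|S|\le B,$$
where $A=\{1,\dots,m\}$ denotes a generic block. It remains to bound $\mathbb EG(A)$.

For $J\subseteq A$, let $M_J$ be $(I+H_J)^{-1}$ padded with zeros to size $m\times m$, and let $M=M_A$. The ridge identity
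$$\min_w\Big\{\|w\|^2+\sum_{i\in J}(1-\langle w,W_i\rangle)^2\Big\}=\mathbf 1^\top M_J\mathbf 1$$
shows that
$$G(A)=\operatorname{tr}M-\mathbf 1^\top M\mathbf 1+\Xi,\qquad \Xi=\max_{J\subseteq A}\big\{\mathbf 1^\top(M-M_J)\mathbf 1-\tau|A\setminus J|\big\}\ge0. \tag{10}$$

**Expectation under the null.** By symmetry, we may multiply the $W_i$ by independent Rademacher signs $\sigma_i$ and condition on the original vectors. This replaces $\mathbf 1$ by $\sigma$ in (10). The term $\operatorname{tr}M-\sigma^\top M\sigma$ has mean zero.

Let $J'=A\setminus J$ and $j=|J'|$. Block inversion gives
$$M-M_J=M_{\cdot J'}(M_{J'J'})^{-1}M_{J'\cdot}\,,$$
where the subscripts on the right denote submatrices of $M$. This matrix is positive semidefinite, has rank $j$, and is at most $M\preceq I$. It is therefore dominated by an orthogonal projection $O$ of rank $j$. With $g$ a standard Gaussian vector,
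$$\mathbb E e^{\|O\sigma\|^2/4}=\mathbb E e^{\langle g,O\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|Og\|^2/4}=2^{j/2}.$$
Summing over $J$ yields $\mathbb Ee^{\Xi/4}\le(1+\sqrt2e^{-\tau/4})^m$. By Jensen's inequality,
$$\mathbb EG(A)=\mathbb E\,\Xi\le4\sqrt2\,me^{-\tau/4}\le1.$$

**Expectation in general.** Since $\Xi\ge0$, we have $\mathbb EG(A)\ge m(m-1)\,\mathbb E[-M_{12}]$. Let
$$\Omega=\Big(I+\sum_{i=3}^mW_i\otimes W_i\Big)^{-1},\qquad g_{ij}=\langle W_i,\Omega W_j\rangle\quad(i,j\in\{1,2\}).$$
The leading $2\times2$ block of $M$ is the inverse of $I+(g_{ij})$. Hence
$$-M_{12}=\frac{g_{12}}{(1+g_{11})(1+g_{22})-g_{12}^2}=\sum_{j\ge0}\frac{g_{12}^{2j+1}}{(1+g_{11})^{j+1}(1+g_{22})^{j+1}},$$
and the series converges uniformly. Given $\Omega$, the vectors $W_1,W_2$ are i.i.d. So the $j$th term has conditional mean
$$\Big\|\mathbb E\Big[\frac{(\Omega^{1/2}W_1)^{\otimes(2j+1)}}{(1+g_{11})^{j+1}}\,\Big|\,\Omega\Big]\Big\|^2\ge0.$$
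We keep only the term $j=0$.

With $a=\langle Z_1,\Omega Z_1\rangle/4\in[0,1/4]$, we have
$$\frac{W_1}{1+g_{11}}=\frac{Z_1}2\cdot\frac{s_1}{1+as_1^2}.$$
Expand the last fraction in powers of $s_1$ up to degree $d$. The remainder is at most $a^{(d+1)/2}\le2^{-d-1}$ in absolute value. By (1), $\mathbb E[W_1/(1+g_{11})\mid\Omega]$ is then within $2^{-d-2}$ of $\mu/(2d)$. Since $\Omega\preceq I$ and $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$,
$$\mathbb E[-M_{12}\mid\Omega]\ge\frac{\langle\mu,\Omega\mu\rangle}{8d^2}-4^{-d-2}.$$

Finally, $\langle\mu,\Omega\mu\rangle\ge2\langle v,\mu\rangle-\langle v,\Omega^{-1}v\rangle$ for every $v$, and $\mathbb E\,\Omega^{-1}\preceq I+m\Sigma$. Choosing $v=(I+m\Sigma)^{-1}\mu$ and using $2^d\ge m$ gives
$$\mathbb EG(A)\ge\frac{m^2}{16d^2}\langle\mu,(I+m\Sigma)^{-1}\mu\rangle-1.\qquad∎$$

### A.5 Proof of the upper bound

**Parameters.** Let $\rho_0=\max\{R/N,\sqrt{R/D}\}$. We have $2R\le B\le8LR$ and $q\lesssim L$.

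If $m<2$, then $L\rho_0\gtrsim1$. With a large enough constant, the claimed separation then exceeds $2\ge\mathrm{Kdisc}$, and there is nothing to prove. Otherwise $1/m\lesssim L\rho_0$. Also $m\le N/(2B)\le B$, because $R\ge\sqrt N$. So Lemmas 4 and 5 apply.

**Clean data.** Work on the event of probability at least $1-e^{-L}$ on which both lemmas hold. Under the null, $\phi_S=0$ for all $|S|\le B$, so $\Psi=0$.

Now suppose that $\|\mu\|\ge C_3L^{13/4}/m$ for a large constant $C_3$. If $\|\mu_+\|^2\ge\|\mu\|^2/2$, Lemma 4 gives $T_S>C_1L^2/m$. Otherwise
$$\langle\mu,(I+m\Sigma)^{-1}\mu\rangle\ge\frac{\|\mu\|^2}{2(1+25m\theta)}\gtrsim\frac{\|\mu\|^2}{L^3}.$$
Since $d\lesssim L$, Lemma 5 then gives $F_S>C_2L^{3/2}$. In both cases $\phi_S=1$ for all $|S|\le B$, so $\Psi=B+1$. The required separation is $O(L^{13/4}/m)=O(L^5\rho_0)$.

**Global sensitivity.** Fix the multipliers, and take two datasets that differ only at index $i$. They have the same $\phi_{S'}$ whenever $i\in S'$. If $S$ is feasible in the definition of $\Psi$ for one dataset, then $S\cup\{i\}$ is feasible for the other. Thus $\Psi$ has global sensitivity at most one.

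**Errors and privacy.** After $r$ corruptions, on the event above, $\Psi\le r$ under the null and $\Psi\ge B+1-r$ under the alternative. Since $B/2\ge r+L/\xi$, the noise changes the decision with probability at most $e^{-L}/2$. Each error is therefore at most $\frac32e^{-L}\le\min\{\alpha,\beta\}$.

By the Laplace mechanism, the probabilities $p,p'$ of any output on neighbouring datasets satisfy $p\le e^\xi p'$. This is $(1-\delta)p\le e^\varepsilon p'$, which implies $p\le e^\varepsilon p'+\delta$. ∎

### A.6 Proof of the lower bound

We use the kernel $\mathbf 1\{x=y\}$ on $\mathbb N$, for both $k$ and $\ell$. The collision argument is a statistical counterpart of the deterministic lower bound of Bhattacharjee et al. (2024, Theorem 10).

**Reduction.** Fix a level-$\alpha$ test, and an array of design entries on which it accepts with probability at least $2/3$. Suppose that a sample from some alternative can always be made to produce this array by replacing $J$ observations, where $\mathbb EJ\le R/8$. We claim that the type II error exceeds $1/3$.

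If $R=r$, the adversary can make the replacements with probability at least $7/8$. The type II error is then at least $7/12$.

If $R=1/\xi$, privacy implies that one replacement changes the acceptance probability by at most $(1-e^{-\varepsilon})+\delta\le\xi$. The type II error on clean data is then at least $2/3-\xi\,\mathbb EJ\ge13/24$.

**The term $\sqrt{R/D}$.** The design involves at most $4D$ pairs of distinct observations. Call the array *blank* if the kernels vanish on all these pairs.

Under a null with independent uniform coordinates on an arbitrarily large alphabet, the array is blank with probability arbitrarily close to one. The test therefore accepts the blank array with probability at least $1-\alpha\ge2/3$.

Let $K=\lceil32D/R\rceil$, and take the following alternatives.

- For two-sample testing, $P$ and $Q$ are uniform on disjoint sets of size $K$. Then $\mathrm{MMD}^2=2/K$.
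- For independence testing, $X=Y$ is uniform on a set of size $K$. Then $\mathrm{HSIC}^2=(K-1)/K^2$.

In both cases $\mathrm{Kdisc}^2\gtrsim R/D$, and each pair of observations collides with probability at most $1/K$. For each colliding pair involved in the design, replace one of its members by a fresh symbol. The array becomes blank, and $\mathbb EJ\le4D/K\le R/8$. The reduction applies.

For an adaptive test with public coins, apply the same replacements to the entries that it would request if all its answers were blank. This gives the extension stated in Section 4.2.

**The term $R/N$.** This bound is due to Kim and Schrab (2023) and Schrab and Kim (2025), and the reduction recovers it for our kernel. Let the null sample be constantly equal to $1$. Let $P$ put mass $\eta=R/(16N)$ on $2$ and the rest on $1$.

For two-sample testing, compare $P$ with the point mass at $1$, so that $\mathrm{MMD}=\sqrt2\,\eta$. For independence testing, take $X=Y\sim P$, so that $\mathrm{HSIC}=2\eta(1-\eta)$. Replacing every $2$ by $1$ produces the null sample, with $\mathbb EJ\le2N\eta=R/8$. ∎

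## References

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Bhattacharjee, R., Dexter, G., Musco, C., Ray, A., Sachdeva, S. and Woodruff, D. P. (2024). Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. *ITCS*. arXiv:2305.05826.

Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*.

Chatalic, A., Letizia, M., Schreuder, N. and Rosasco, L. (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.

Cheng, Y. et al. (2020). Keyed non-parametric hypothesis tests. arXiv:2005.12227.

Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

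Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. *AISTATS*.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Annals of Statistics*, 52.

Harchaoui, Z., Bach, F. and Moulines, E. (2007). Testing for homogeneity with kernel Fisher discriminant analysis. *NeurIPS*.

Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.

Kim, I. and Schrab, A. (2023). Differentially private permutation tests: applications to kernel methods. arXiv:2310.19043.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28.

Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der DMV*, 23.

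Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.

Schrab, A. (2025). A unified view of optimal kernel hypothesis testing. arXiv:2503.07084.

Schrab, A. and Kim, I. (2025). Robust kernel hypothesis testing under data corruption. *AISTATS*. arXiv:2405.19912.

Schrab, A., Kim, I., Guedj, B. and Gretton, A. (2022). Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

Valiant, L. G. and Brebner, G. J. (1981). Universal schemes for parallel communication. *STOC*.

Zaremba, W., Gretton, A. and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. *NeurIPS*.
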